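# Generalized Nonparametric Deconvolution beyond $L(L+1)/2$ Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the density of a latent factor from $L$ linear measurements of $K$ independent factors, when the loading vectors are known and pairwise non-proportional. Bonhomme and Robin obtained uniform convergence rates for nonvanishing characteristic functions, under a rank condition that forces $K\le L(L+1)/2$. We dispense with both conditions. We assume finite fourth moments, an integrable envelope for the characteristic function of interest, and lower bounds on characteristic functions that may fail on a small fraction of frequencies. Without the rank condition, the characteristic function of interest must also decay more slowly than a Gaussian, and the factor may need more moments. With polynomial bounds and exponential tails, two measurements give a polynomial rate for every $K$. Under the rank condition, our exponent is more than three times the original one. For supersmooth classes of order below two with exponential tails, we determine the minimax rate, apart from two boundary cases. For polynomial classes, our upper and lower bounds do not coincide.

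**JEL codes:** C13, C14.

**Keywords:** Factor models, deconvolution, overcomplete models, minimax rates.

## 1 Introduction

This paper concerns the model $Y=AX$, in which $L$ observed variables are known linear combinations of $K$ independent unobserved factors. Its contribution is a uniform convergence theorem for factor densities that places no bound on $K$ and allows characteristic functions (c.f.'s) to vanish.

Such models describe measurement error, error components and earnings dynamics. In a short panel, the number of shocks one would like to distinguish can easily exceed the number of available variances and covariances.

Most existing theory treats repeated measurements, where $L=2$ and $K=3$. Identification is due to Kotlarski (1967), and Evdokimov and White (2012) allow for some zeros. The rates of Li and Vuong (1998) were improved by Comte and Kappus (2015), Kurisu and Otsu (2022) and Chen and Zhang (2025). Capitao-Miniconi, Gassiat and Lehéricy (2024) obtain logarithmic rates for light-tailed signals when the noise c.f. may vanish.

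For general $A$, the benchmark is Theorem 3 of Bonhomme and Robin (2008, hereafter BR; published in 2010). It assumes that no c.f. has a real zero, and that $\mathrm{Var}(Y)$ determines the factor variances, so that $K\le L(L+1)/2$. The consistency theorem of Arellano and Bonhomme (2019) keeps both assumptions. Székely and Rao (2000) show that the bound on $K$ is needed if factor laws are otherwise unrestricted, and relax it when some factor moments are known. In general, nonvanishing c.f.'s are determined up to the exponential of a polynomial (Kagan, Linnik and Rao, 1973). Eriksson and Koivunen (2004) deduce uniqueness by assuming that no c.f. has a factor of that form. We know of no convergence rate for $K>L(L+1)/2$.

We show that this polynomial ambiguity is stable under sampling error, even across zeros of the c.f.'s. We then bound the size of the polynomial. A large real part would make a c.f. decay too fast, and a large imaginary part would make it oscillate faster than its moments permit.

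The resulting bound, Theorem 6, has three regimes. For generic loadings they change at $K=L(L+1)/2$ and at $K=L(L+1)(L+2)/6$. The second regime needs slower than Gaussian decay of the c.f. of interest, and the third also needs enough moments. Theorem 8 shows that neither requirement can be dropped. It also proves optimality in supersmooth classes of order below two with exponential tails, outside two boundary cases.

Section 2 presents the assumptions and an identification result, and section 3 defines the estimator. Section 4 gives upper and lower bounds, and section 5 concludes. Proofs are collected in the appendix.

## 2 Identifying restrictions

### 2.1 Model and assumptions

The setting has three ingredients.

1. $X=(X_1,\dots,X_K)^{\mathrm T}$, $K\ge3$, has independent zero-mean components, with laws $\mu=(\mu_1,\dots,\mu_K)$ and c.f.'s $\varphi_1,\dots,\varphi_K$.
2. $A$ is a known $L\times K$ matrix of rank $L\ge2$, with columns $a_1,\dots,a_K$.
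3. We observe $N$ independent copies of $Y=AX$, whose c.f. is $\varphi_\mu(t)=\prod_j\varphi_j(a_j^{\mathrm T}t)$.

We fix an index $k$ and estimate the density $f_k$ of $X_k$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $A$ and on the class of laws.

**Assumption B1** *The columns of $A$ are nonzero and no two are proportional.*

Say that factor $k$ enters a *relation of degree $d$* if there are real numbers $\lambda_j$, with $\lambda_k=1$, such that
$$\sum_j\lambda_j(a_j^{\mathrm T}t)^d=0\quad\text{for all }t\in\mathbb R^L.\tag{1}$$
Differentiating along $a_k$ turns a relation of degree $d$ into one of degree $d-1$. There are therefore three possibilities:

- *Type I:* factor $k$ enters no relation of degree two or more.
- *Type II:* it enters a relation of degree two, and none of higher degree.
- *Type III:* it enters a relation of degree three.

BR's rank condition says that every factor is of type I. For generic $A$, counting dimensions gives type I when $K\le L(L+1)/2$, type III when $K>L(L+1)(L+2)/6$, and type II in between.

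**Example 1** Let $Y_1=\sum_{j\le K-2}X_j+X_{K-1}$ and $Y_2=\sum_{j\le K-2}\theta_jX_j+X_K$, with distinct nonzero $\theta_j$. Factors are of type I if $K=3$, type II if $K=4$, and type III if $K\ge5$.

**Example 2** BR's spatial model has columns $(1,r,r)$, $(r,1,r)$, $(r,r,1)$ and the three unit vectors. Their theorem excludes $r=-2$. At this value B1 holds and all factors are of type II.

To allow for zeros, we replace the minimum of $|\varphi_j|$ by a low quantile. Fix a small $\eta\in(0,1)$. The proofs impose finitely many upper bounds on $\eta$, all depending only on $A$. Let $\gamma_j(T)$ be the largest $\gamma\geq 0$ such that
$$\mathrm{Leb}\{u\in[-T,T]:|\varphi_j(u)|<\gamma\}\le\eta T.$$

**Assumption B2** *$\mathbb EX_j^4\le M_4<\infty$ for all $j$, and $\mathbb E|X_k|^m\le M_m$ for all integers $m\ge4$, where $M_m\in[1,\infty]$.*

**Assumption B3** *For all $T>0$,*
$$\prod_j\gamma_j(T)\ge g(T),\qquad\gamma_k(T)\ge g_k(T),\qquad|\varphi_k(T)|\le h(T).$$
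*The functions $g,g_k,h$ are nonincreasing, $h$ is integrable, and $g,g_k$ take values in $(0,1/2]$. Moreover, $(1+T)^3g(T)\le C(1+S)^3g(S)$ for $S\le T$.*

Let $\mathcal P$ be the class defined by B2 and B3. The last condition on $g$ can be met by decreasing $g$, and $g_k=g$ is always allowed.

Pointwise lower bounds, as in BR, give lower bounds on the $\gamma_j$. The uniform and symmetrically truncated normal laws, which BR exclude, have $\gamma_j(T)\ge c/(1+T)$. Indeed their c.f.'s have isolated zeros and equal $c\sin(Mu)/u+O(u^{-2})$.

For a factor bounded on one side, say $X_j\ge-M$, a lower bound is automatic. The function $e^{iMz}\varphi_j(z)$ is bounded by one in the upper half-plane, and is at least $e^{-MT}$ at $z=iT$. The Poisson inequality gives $\int_{-T}^T\ln(1/|\varphi_j|)\le2\pi MT^2$, whence $\gamma_j(T)\ge e^{-2\pi MT/\eta}$.

### 2.2 Restrictions on characteristic functions

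For each $j\ne k$, B1 provides a vector $e_j$ with
$$a_j^{\mathrm T}e_j=0,\qquad a_k^{\mathrm T}e_j=1.\tag{2}$$
Differencing $\ln\varphi_\mu$ along $e_j$ removes factor $j$. Doing so for all $j\ne k$ determines $\ln\varphi_k$, near the origin, up to a polynomial of degree $K-2$. The next result gives a simple condition under which this polynomial vanishes.

**Theorem 1** *Assume B1. Suppose that every $X_j$ has a finite exponential moment, and that no $\varphi_j(u)$ is $O(e^{-cu^2})$ for any $c>0$. If $\widetilde X$ has independent zero-mean components and $A\widetilde X$ has the law of $AX$, then $\widetilde X$ has the law of $X$.*

Thus two measurements identify any number of centered Laplace, gamma or uniform factors, among all independent zero-mean laws.

## 3 The estimator

### 3.1 Characteristic functions

We use minimum distance, as Neumann (2007) did for repeated measurements. Let $\widehat\varphi_Y(t)=\mathbb E_Ne^{it^{\mathrm T}Y}$ be the empirical c.f., and set
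$$D_N(\psi)=\sup_{|t|\le N}\frac{|\psi(t)|}{w_N(t)},\qquad w_N(t)=\min\{1,|t|+N^{-1/2}\}.$$
Choose $\widehat\mu\in\mathcal P$ such that
$$D_N(\widehat\varphi_Y-\varphi_{\widehat\mu})\le\inf_{\mu'\in\mathcal P}D_N(\widehat\varphi_Y-\varphi_{\mu'})+1/N.\tag{3}$$
Taking the first such element of a countable $D_N$-dense subfamily makes the choice measurable. Let $\widehat\varphi_k$ be the c.f. of $\widehat\mu_k$.

### 3.2 Density functions

Since $h$ is integrable, $\widehat\mu_k$ has the continuous density
$$\widehat f_k(x)=\frac1{2\pi}\int e^{-iux}\widehat\varphi_k(u)\,du.$$
This is our estimator. It is a probability density and involves no trimming.

## 4 Asymptotic properties

Throughout, $\delta_N=\sqrt{\ln N/N}$.

### 4.1 Characteristic functions

**Lemma 2** *Under B2, there is $C$ such that the event $\mathcal E_N=\{D_N(\widehat\varphi_Y-\varphi_\mu)\le C\delta_N\}$ has probability at least $1-C/N$. Almost surely, it occurs for all large $N$.*

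The next lemma is the stability result. Its constants do not grow with $T$, and (4) holds even where $\varphi_j$ vanishes.

**Lemma 3** *Assume B1. There are $\sigma\in(0,1/2]$, $c$ and $C$, depending only on $A$, with the following property. Let $\mu,\widetilde\mu$ be two collections of laws, with $\gamma_j(T)>0$ under $\mu$ for all $j$. Suppose that*
$$\sup_{|t|\le T}|\varphi_{\widetilde\mu}(t)-\varphi_\mu(t)|\le\varepsilon\prod_j\gamma_j(T),\qquad0<\varepsilon\le c.$$
*Then there are polynomials $P_j(u)=\sum_{d=1}^{K-2}p_{jd}(iu)^d$, with real $p_{jd}$, such that for all $j$ and $d$*
$$|\widetilde\varphi_j(u)e^{-P_j(u)}-\varphi_j(u)|\le C\varepsilon\big(|\varphi_j(u)|+\gamma_j(T)\big),\qquad|u|\le\sigma T,\tag{4}$$
$$\sup_{|t|\le1}\Big|\sum_jp_{jd}(a_j^{\mathrm T}t)^d\Big|\le C\varepsilon T^{-d}.\tag{5}$$

Inequality (5) controls $p_{kd}$ unless factor $k$ enters a relation of degree $d$. In that case we use the following bound. Its odd part is akin to the trade-off between decay and smoothness for the Airy equation (Kato, 1983).

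**Lemma 4** *Let $\varphi,\widetilde\varphi$ be c.f.'s of laws whose $m$th absolute moments are at most $M$, for an integer $m\geq1$. Let $0<\gamma\le1/2$ and $P(u)=\sum_{d=1}^np_d(iu)^d$, with real $p_d$. Suppose that*
$$|\varphi|\ge\gamma,\qquad|\widetilde\varphi|\ge\gamma,\qquad|\widetilde\varphi e^{-P}-\varphi|\le|\varphi|/10$$
*on $[-T,T]$, outside a set of measure $cT$. Then*
$$|p_d|T^d\le C\ln(1/\gamma)+C\,T(M/\gamma)^{1/m}\,\mathbf 1\{d\text{ odd}\}.$$
*Here $c$ and $C$ depend only on $n$.*

Let $T_N\to\infty$ be any sequence with $\delta_N/g(T_N)\to0$. It enters the analysis only. Define
$$\omega_2=\frac{\ln(1/g_k(T_N))}{T_N^2}\,\mathbf 1\{\text{type II or III}\},\qquad\omega_3=\frac{\inf_{m\ge4}(M_m/g_k(T_N))^{1/m}}{T_N^2}\,\mathbf 1\{\text{type III}\},$$
$$v_N(u)=\frac{(\ln N)^2}{\sqrt N}+\frac{\delta_N}{g(2(1+u)/\sigma)}+\omega_2(1+u)^2+\omega_3(1+u)^3.$$

**Theorem 5** *Assume B1–B3. For $N$ large, uniformly over $\mathcal P$, we have on $\mathcal E_N$*
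$$|\widehat\varphi_k(u)-\varphi_k(u)|\le C\,h(|u|)\min\{1,v_N(|u|)\},\qquad|u|\le\sigma T_N.$$

### 4.2 Density functions

We can now state the main result.

**Theorem 6** *Assume B1–B3, with any $K\geq3$ and $L\ge2$. Let*
$$r_N=\int_0^{\sigma T_N}h(u)\min\{1,v_N(u)\}\,du+\int_{\sigma T_N}^\infty h(u)\,du.$$
*Then*
$$\sup_x|\widehat f_k(x)-f_k(x)|=O(r_N)\ \text{ a.s.},\qquad\sup_{\mu\in\mathcal P}\mathbb E\sup_x|\widehat f_k(x)-f_k(x)|=O(r_N).$$
*In particular, $\widehat f_k$ is uniformly consistent whenever $\omega_2+\omega_3\to0$.*

Only the factor of interest enters the numerators of $\omega_2$ and $\omega_3$. The other factors may be Gaussian or discrete.

To obtain explicit rates, take $h(u)=C_0(1+u)^{-\alpha}$ with $\alpha>1$, and consider two families in the terminology of Fan (1991):

- *Ordinary smooth (OS):* $g(T)=c_0(1+T)^{-\beta}$ and $g_k(T)=c_0(1+T)^{-\beta_k}$, with $\beta\ge3$ and $\alpha\le\beta_k\le\beta$.
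- *Supersmooth (SS):* $g(T)=g_k(T)=c_0e^{-bT^\rho}$, with $b,\rho>0$.

By *exponential tails* we mean $M_m=(C_0m)^m$. Put $\tau_d=\min\{1,(\alpha-1)/d\}$.

**Corollary 7** *In these families, Theorem 6 gives the following rates.*

| Factor $k$ | OS, up to a power of $\ln N$ | SS with $\rho<2$ |
|---|---|---|
| Type I | $N^{-(\alpha-1)/(2\beta)}$ | $(\ln N)^{-(\alpha-1)/\rho}$ |
| Type II | $N^{-\tau_2/\beta}$ | $(\ln N)^{-\tau_2(2-\rho)/\rho}$ |
| Type III, exponential tails | $N^{-\tau_3/\beta}$ | $(\ln N)^{-\tau_3(2-\rho)/\rho}$ |

*The SS rate carries an extra factor $\ln\ln N$ in two boundary cases: type II with $\alpha=3$, and type III with $\alpha=4$. For type III in the OS family, one finite moment of order $m>\beta_k/2$, $m\geq4$, gives the rate $N^{-\tau_3(1-\beta_k/(2m))/\beta}$, up to a power of $\ln N$.*

BR's ordinary smooth setting falls in the first row. Their $\beta$ exceeds $K$, because their $\varphi_X$ is integrable on $\mathbb R^K$, so $\beta\ge3$ is no restriction. Their equation (13) gives exponents below
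$$\frac{\alpha-1}{2(2+3\beta+\alpha)},$$
however many moments exist. Our exponent $(\alpha-1)/(2\beta)$ is more than three times as large and needs four moments. The other two rows lie outside their theorem. We claim no general improvement on the bounds tailored to $L=2$, $K=3$.

**Unknown constants.** Let $\mathcal P_l$ be the class defined by $g/l$, $g_k/l$, $lh$ and $l^mM_m$. Minimize $D_N(\widehat\varphi_Y-\varphi_{\mu'})+l\delta_N$, within $1/N$, over integers $l\ge1$ and $\mu'\in\mathcal P_l$. If $\mu$ lies in some $\mathcal P_l$, then on $\mathcal E_N$ the selected index is bounded and the distance is $O(\delta_N)$. The almost sure rates are therefore unchanged.

**Estimated loadings.** Suppose that (3) uses $\widehat A=A+O_P(N^{-1/2})$ and the weight $|t|+N^{-1/2}$. Replacing $A$ by $\widehat A$ changes every $\varphi_{\mu'}(t)$ by at most $C|t|\,|\widehat A-A|$. The same proof then gives Theorem 6 in probability, with $g(T)/(1+T)$ in place of $g(T)$.

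### 4.3 Lower bounds

Let
$$\mathcal R_N=\inf_{\widehat f}\sup_{\mu\in\mathcal P}\mathbb E\sup_x|\widehat f(x)-f_k(x)|,\qquad s=\min_{t\ne0}\#\{j:a_j^{\mathrm T}t\ne0\},$$
where the infimum is over all estimators. For generic $A$, $s=K-L+1$.

**Theorem 8** *Assume B1, and let $c_0$ be small enough and $C_0$ large enough given the other parameters.*

*(a) Consider the SS family with $\rho<2$ and exponential tails, and let $a_k$ lie in the span of the other columns. Then $\mathcal R_N$ is at least a constant times the entry of the table. Outside the two boundary cases, that entry is thus the minimax rate.*

*(b) Consider the OS family with $\alpha\le\beta/K\le\beta_k$ and exponential tails. Let $d=2$ for type II and $d=3$ for type III. Then $\mathcal R_N\ge cN^{-\tau_d/(s\beta/K-1/2)}$.*

*(c) The density $f_k$ is not identified in $\mathcal P$ in either of the following cases:*

- *type II or III, in the SS family with $\rho\ge2$ and exponential tails;*
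- *type III, in the OS family with $\beta_k=\beta/K>2m+5$, when $M_4=\dots=M_m=C_0$ and higher moments are unrestricted.*

The span condition in (a) only excludes a factor that is observed exactly. For generic $A$, the ratio of the exponents in Corollary 7 and in (b) tends to one as $K/L\to\infty$. By (c), the threshold $\rho=2$ is exact, and the requirement $\beta_k<2m$ is sharp up to an additive constant.

## 5 Conclusion

The bound $L(L+1)/2$ stops being a barrier to estimation once the factor of interest is rough enough relative to its tails. Zeros of characteristic functions can be accommodated as long as small values occupy a small fraction of frequencies.

Two questions are left unresolved here. Our polynomial exponents are not shown to be optimal for a fixed $A$. Also, (3) is an infinite-dimensional optimization problem, whereas BR's estimator is explicit, and we give no algorithm for it.

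# APPENDIX

## A Proof of Theorem 1

The variable $a_j^{\mathrm T}A\widetilde X$ has an exponential moment, and is the sum of $|a_j|^2\widetilde X_j$ and an independent variable. So $\widetilde X_j$ has an exponential moment. All $\varphi_j,\widetilde\varphi_j$ are therefore analytic and bounded on some strip $|\mathrm{Im}\,z|\le y_0$.

Near the origin, $P_j=\ln(\widetilde\varphi_j/\varphi_j)$ satisfies $\sum_jP_j(a_j^{\mathrm T}t)=0$. Differentiating along the vectors (2), for each index in turn, shows that each $P_j$ is a polynomial. By analyticity, $\widetilde\varphi_j=\varphi_je^{P_j}$ on the strip.

On the real line, the $\mathrm{Re}\,P_j$ are even polynomials vanishing at zero. Suppose they are not all zero, and let $r_j$ be their coefficients on the highest power $u^d$ that occurs. Since $\sum_jr_j(a_j^{\mathrm T}t)^d=0$ and $d$ is even, some $r_j$ is positive. Then $|\varphi_j|\le e^{-\mathrm{Re}P_j}$ has Gaussian decay, a contradiction. Hence $P_j=iQ_j$, with $Q_j$ real and odd.

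Suppose that $\deg Q_j\ge3$. Then $|\varphi_j|\le Ce^{\mathrm{Im}Q_j}\le Ce^{-cu^2}$ on one of the lines $z=u\pm iy_0$. Changing the sign of all factors if necessary, we may take the upper line. The function
$$\varphi_j(z)\exp\{-ic(z+iy_0)^3/(6y_0)\}$$
is bounded on both boundary lines and is $O(e^{Cu^2})$ between them. By the Phragmén–Lindelöf principle it is bounded. On the real line this says $|\varphi_j(u)|\le Ce^{-cu^2/2}$, again a contradiction. So $Q_j$ is linear, and the zero means give $Q_j=0$. ∎

## B Proof of Lemma 2

Let $Z_t=(e^{it^{\mathrm T}Y}-1)/w_N(t)$. We must bound $(\mathbb E_N-\mathbb E)Z_t$ over $|t|\le N$. We have
$$|Z_t|\le2+|Y|,\qquad|Z_t-Z_{t'}|\le N(2+|Y|)|t-t'|.$$
Take an $N^{-2}$-net of the ball, with $O(N^{3L})$ points. Passing to the net costs at most $C(1+\mathbb E_N|Y|)/N$.

The variable $Z_t\mathbf 1\{|Y|\le1/\delta_N\}$ has bounded variance and modulus at most $3/\delta_N$. By Bernstein's inequality, its centered sample mean exceeds $x\delta_N$ in modulus with probability at most $4N^{-cx}$, for $x\ge1$. For a large fixed $x$, the union bound over the net is $O(N^{-2})$.

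The remainder of $Z_t$ has modulus at most $3\delta_N|Y|^2$. Finally, $\mathbb E_N|Y|^2\le\mathbb E|Y|^2+1$ holds with probability at least $1-C/N$ by Chebyshev's inequality, and eventually almost surely by the strong law. The Borel–Cantelli lemma completes the proof. ∎

## C Proof of Lemma 3

Write $\|z\|$ for the distance from $z\in\mathbb C$ to $2\pi i\mathbb Z$, and $\Delta_v^n$ for the $n$th forward difference with step $v$.

We use Whitney's (1957) theorem. If $F$ is continuous on a compact interval $I$, and $|\Delta_v^nF(u)|\le\varepsilon$ whenever $u,u+nv\in I$, then $F$ is uniformly within $C_n\varepsilon$ of a polynomial of degree less than $n$.

The first auxiliary lemma adapts the self-correction argument of Blum, Luby and Rubinfeld (1993) and Rubinfeld and Sudan (1996). Ergün, Kumar and Rubinfeld (2001) and Eisner and Tao (2012) prove related approximate statements. In both auxiliary lemmas, constants depend only on $n$ and the dimension.

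**Lemma C1** *Let $H:\mathbb R\to\mathbb C$ be measurable and $0<\varepsilon,\theta\le c$. Suppose that $\|\Delta_v^nH(u)\|\le\varepsilon$ for $(u,v)\in[-1,1]^2$ outside a set $E$ of measure at most $\theta$. Then some polynomial $P$ of degree less than $n$ satisfies $\|H-P\|\le C\varepsilon$ on $I=[-1/4,1/4]$, outside a set of measure $C\theta$.*

*Proof.* Put $b_l=(-1)^{l+1}\binom nl$, $J=[-\frac1{2n},\frac1{2n}]$, and
$$H_x(u)=\sum_{l=1}^nb_lH(u+lx).$$
Then $H_x(u)-H(u)=\pm\Delta_x^nH(u)$.

(i) Fix any $u\in I$. For $(x,y)\in J^2$ outside a set of measure $2n\theta$, all the points $(u+lx,y)$ and $(u+ly,x)$, $1\le l\le n$, avoid $E$. In the distance $\|\cdot\|$, both $H_x(u)$ and $H_y(u)$ are then within $2^n\varepsilon$ of $\sum_{l,m=1}^nb_lb_mH(u+lx+my)$. By Fubini's theorem we can choose $y$ so that $F(u):=H_y(u)$ satisfies
$$\|H_x(u)-F(u)\|\le2^{n+1}\varepsilon\quad\text{for }x\in J\text{ outside a set of measure }2n^2\theta.\tag{6}$$

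(ii) Let $u,u+nv\in I$. For $x,y\in J/(n+1)$,
$$\sum_{m=0}^nb_mH_{x+my}(u+mv)=\pm\sum_{l=1}^nb_l\,\Delta^n_{v+ly}H(u+lx).$$
Outside a set of $(x,y)$ of measure $C\theta$, every $(u+lx,v+ly)$ avoids $E$ and (6) applies to every term on the left. Such a pair exists when $\theta$ is small. Hence $\|\Delta_v^nF(u)\|\le C\varepsilon$, with no exceptions.

(iii) Translation is continuous in measure. So there is $\tau>0$ such that, for $u,u'\in I$ with $|u-u'|\le\tau$, we have $|H_x(u)-H_x(u')|\le\varepsilon$ for $x\in J$ outside a set of measure $\theta$. By (6), $\|F(u)-F(u')\|\le C\varepsilon$ for all such $u,u'$.

Take a grid of $I$ with mesh at most $\tau$. Add elements of $2\pi i\mathbb Z$ to the successive grid values of $F$ so that their increments are at most $C\varepsilon$, and interpolate linearly. This gives a continuous $F^*$ with $\|F^*-F\|\le C\varepsilon$ on $I$.

The function $\Delta_v^nF^*(u)$ is continuous on the convex set $\{(u,v):u,u+nv\in I\}$. It stays within $C\varepsilon<\pi$ of $2\pi i\mathbb Z$ and vanishes at $v=0$. Its modulus is therefore at most $C\varepsilon$. Whitney's theorem gives $P$ with $\|F-P\|\le C\varepsilon$ on $I$.

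(iv) For $u\in I$ outside a set of measure $2n\theta$, the set $\{x:(u,x)\in E\}$ covers at most half of $J$. Some $x\in J$ outside it satisfies (6), so $\|H(u)-F(u)\|\le C\varepsilon$. ∎

**Lemma C2** *Let $\Pi$ be a complex polynomial of degree less than $n$ on a Euclidean space. Suppose that $\|\Pi\|\le\varepsilon\le c$ on the ball $|t|\le S$, outside a fraction $c$ of its volume. Then $\|\Pi(0)\|\le C\varepsilon$, and the coefficients of degree $d\ge1$ have modulus at most $C\varepsilon S^{-d}$.*

*Proof.* For each $|t|\le S/2$, there is $x$ with $|x|\le S/(2n)$ such that none of $t+x,\dots,t+nx$ is exceptional. Since $\Delta_x^n\Pi(t)=0$, we get $\|\Pi(t)\|\le2^n\varepsilon$. By continuity, $|\Pi(t)-\Pi(0)|\le2^{n+1}\varepsilon$ on this smaller ball. Rescale and use the equivalence of norms on polynomials. ∎

We now prove Lemma 3. By rescaling, take $T=1$, and write $\gamma_j=\gamma_j(1)$. In this proof $k$ is an arbitrary index. The radii $r_0,r_1,r_2$ and $\sigma$ are chosen in turn, and depend on $A$ but not on $\eta$.

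(i) Let $G_j=\{u\in[-1,1]:|\varphi_j(u)|\ge\gamma_j\}$. Let $H_j$ be the principal logarithm of $\widetilde\varphi_j/\varphi_j$ where both are nonzero, and zero elsewhere. Call $t$ *good* if $|t|\le1$ and $a_j^{\mathrm T}t\in G_j$ for all $j$. At a good point, $|\varphi_{\widetilde\mu}/\varphi_\mu-1|\le\varepsilon$. So no $\widetilde\varphi_j(a_j^{\mathrm T}t)$ vanishes, and
$$\Big\|\sum_jH_j(a_j^{\mathrm T}t)\Big\|\le2\varepsilon.\tag{7}$$
In the ball of radius $r_0=1/(1+\max_j|a_j|)$, the points that are not good have measure at most $C\eta$.

(ii) With $e_j$ as in (2), consider the points $t+v\sum_{j\in V}e_j$, where $V\subset\{1,\dots,K\}\setminus\{k\}$. Choose $r_1$, the same for all $k$, so that these points lie in that ball whenever $|t|\le r_0/2$ and $|v|\le r_1$. Require also that the slices $\{|t|\le r_0/2,\ a_k^{\mathrm T}t=u\}$, $|u|\le r_1$, have $(L-1)$-dimensional measure at least $c$.

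The pairs $(t,v)$ for which one of these points is not good have measure at most $C\eta$. By Fubini's theorem, for $(u,v)\in[-r_1,r_1]^2$ outside a set of measure $C\eta$, some $t$ in the slice makes all of them good. Take the alternating sum of (7) over $V$. Each $H_j$ with $j\ne k$ cancels, leaving
$$\|\Delta_v^{K-1}H_k(u)\|\le2^K\varepsilon.$$
For these pairs we also have $u\in G_k$ and $\widetilde\varphi_k(u)\ne0$.

Lemma C1, rescaled, gives a polynomial $P_k$ of degree at most $K-2$ and a set $G_k'\subset G_k$ on which $\widetilde\varphi_k\ne0$ and $\|H_k-P_k\|\le C\varepsilon$. This set covers $[-r_1/4,r_1/4]$ up to measure $C\eta$.

(iii) Let $r_2=r_0r_1/4$ and $\Pi(t)=\sum_jP_j(a_j^{\mathrm T}t)$. By (7), $\|\Pi\|\le C\varepsilon$ on $|t|\le r_2$ outside a set of measure $C\eta$. By Lemma C2, the nonconstant coefficients of $\Pi$ are $O(\varepsilon)$, and $\|\Pi\|\le C\varepsilon$ on the whole ball.

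(iv) Let $\sigma=\frac12r_2\min\{1,|a_1|,\dots,|a_K|\}$, and take any $|u|\le\sigma$. The slice $\{|t|\le r_2,\ a_k^{\mathrm T}t=u\}$ is an $(L-1)$-dimensional ball of radius at least $r_2/2$. By B1, each $a_j^{\mathrm T}t$, $j\ne k$, has a fixed nonzero gradient along it. For small $\eta$, the slice therefore contains a point $t$ with $a_j^{\mathrm T}t\in G_j'$ for all $j\ne k$. By (iii), at that point
$$\prod_{j\ne k}\frac{\widetilde\varphi_j(a_j^{\mathrm T}t)}{\varphi_j(a_j^{\mathrm T}t)}=e^{-P_k(u)}(1+O(\varepsilon)).$$
Dividing the hypothesis of the lemma by $\prod_{j\ne k}|\varphi_j(a_j^{\mathrm T}t)|$ gives
$$|\widetilde\varphi_k(u)e^{-P_k(u)}(1+O(\varepsilon))-\varphi_k(u)|\le\varepsilon\gamma_k,$$
which implies (4).

(v) It remains to normalize $P_k=\sum_{d\geq0}p_{kd}(iu)^d$. At $u=0$, (4) gives $\|p_{k0}\|\le C\varepsilon$, so the constant term can be dropped. By Hermitian symmetry of c.f.'s, $\|P_k(u)-\overline{P_k(-u)}\|\le C\varepsilon$ on $G_k'\cap(-G_k')$. Lemma C2 gives $\mathrm{Im}\,p_{kd}=O(\varepsilon)$ for $d\ge1$. Replacing these coefficients by their real parts preserves (4), and (5) follows from (iii). ∎

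## D Proof of Lemma 4

Outside the exceptional set, $|\mathrm{Re}\,P|\le\ln(1/\gamma)+1$. Apply Lemma C2 to a small multiple of $\mathrm{Re}\,P/\ln(1/\gamma)$. This bounds the even coefficients.

For the odd ones, let $R=(M/\gamma)^{1/m}$. We may assume $m\le m_0:=\lceil\ln(1/\gamma)\rceil$. Otherwise replace $(m,M)$ by $(m_0,M^{m_0/m})$, which multiplies $R$ by at most $e$.

Let $Q=\mathrm{Im}\,P$ and $\Lambda=\sup_{[-T,T]}|Q'|$, and assume $\Lambda>0$. By Markov's inequality for polynomials, $|Q'|\ge\Lambda/2$ on a subinterval $I$ of length $T/(2n^2)$. Put $\ell=m/(10eR)$, and cut $I$ into equal pieces of length $\ell'$, with $\frac12\min\{\ell,|I|\}\le\ell'\le\ell$. If $c\le1/(8\pi n^2)$, the exceptional set occupies at most a fraction $1/(4\pi)$ of some piece $I'$.

On $I'$, the functions $\varphi,\widetilde\varphi$ differ from Taylor polynomials $q,\widetilde q$ of degree less than $m$ by at most $M\ell^m/m!\le\gamma/10$. At nonexceptional points,
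$$\widetilde q\,\overline q=|\varphi|^2e^P(1+z_1)(1+z_2)(1+z_3),\qquad|z_1|,|z_2|,|z_3|\le1/10.$$
The argument of this product is within $\pi/6$ of $Q$, modulo $2\pi$. So the real polynomial $\mathrm{Re}(\widetilde q\,\overline q)$ has sign $(-1)^l$ at nonexceptional points where $|Q-l\pi|\le\pi/3$.

Since $Q$ is monotone on $I'$, it runs through at least $\Lambda\ell'/(2\pi)-2$ consecutive intervals $[l\pi-\pi/3,l\pi+\pi/3]$. Each has a preimage of length at least $2/\Lambda$. At most $\Lambda\ell'/(8\pi)$ of these preimages are entirely exceptional, and each of those spoils at most two adjacent pairs. Thus $\mathrm{Re}(\widetilde q\,\overline q)$ changes sign at least $\Lambda\ell'/(4\pi)-3$ times.

Its degree is at most $2m-2$. Hence $\Lambda\le Cm/\ell'\le C(R+m/T)$. For odd $d$ we have $|p_d|T^d\le CT\Lambda$, and the claim follows. ∎

## E Proof of Theorem 5

Work on $\mathcal E_N$, where (3) gives $D_N(\varphi_{\widehat\mu}-\varphi_\mu)\le C\delta_N$. Write $T=T_N$. Since $g(T)\le CT^{-3}$, we have $T\le N$ for large $N$.

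Call *scales* the numbers $S=2^{-l}T\ge N^{-1/2}$, $l=0,1,\dots$. Lemma 3 applies at each scale, with
$$\varepsilon(S)=C\delta_N\min\{1,S\}/g(S)\le\varepsilon(T)=o(1).$$
Let $P^S(u)=\sum_dp_d(S)(iu)^d$ be the resulting polynomial for factor $k$. By B3,
$$\varepsilon(S')\le C(S'/S)^3\varepsilon(S)\quad\text{for }1\le S'\le S.\tag{8}$$

(i) *Adjacent scales.* On $[-\sigma S,\sigma S]$, outside a set of measure $3\eta S$, we have $|\varphi_k|\ge\max\{\gamma_k(S),\gamma_k(2S)\}$. There (4) gives $\|P^S-P^{2S}\|\le C\varepsilon(2S)$. By Lemma C2,
$$|p_d(S)-p_d(2S)|\le C\varepsilon(2S)S^{-d}.\tag{9}$$

(ii) *The linear term.* The smallest scale satisfies $S_*<2N^{-1/2}$. Zero means and bounded variances imply that $\varphi_k$ and $\widehat\varphi_k$ are $1+O(S_*^2)$ on $[-S_*,S_*]$. So $\|P^{S_*}\|\le C\delta_NS_*$ on $[-\sigma S_*,\sigma S_*]$, and Lemma C2 gives $|p_1(S_*)|\le C\delta_N$.

Now sum (9) upward. Each of the $O(\ln N)$ scales below one contributes $O(\delta_N)$, and (8) controls the others. For $S\ge1$,
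$$|p_1(S)|S\le C\big(S\delta_N\ln N+\varepsilon(S)\big)\le C\big(N^{-1/2}(\ln N)^2+\varepsilon(S)\big).$$
The last step uses $S\ln N\le S^3+(\ln N)^{3/2}$ and $\delta_NS^3\le C\varepsilon(S)$.

(iii) *Degrees $d\ge2$ without a relation.* The polynomial $(a_k^{\mathrm T}t)^d$ is then at positive distance from the span of the other $(a_j^{\mathrm T}t)^d$. So (5) gives $|p_d(S)|S^d\le C\varepsilon(S)$.

(iv) *Degrees $d\ge2$ with a relation.* For $S\ge1$, sum (9) downward from $T$ and use (8):
$$|p_d(S)-p_d(T)|S^d\le C\sum_{S<S'\le T}(S'/T)^3(S/S')^2\le C(S/T)^2.$$
Both $\mu$ and $\widehat\mu$ belong to $\mathcal P$. By (4), the hypotheses of Lemma 4 hold for $P^T$ on $[-\sigma T,\sigma T]$, outside a set of measure $2\eta T$, with $\gamma=g_k(T)$. The constants of that lemma do not depend on $m$, and an odd $d$ occurs here only for type III. Therefore
$$|p_d(S)|S^d\le C(\omega_2S^2+\omega_3S^3).$$

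(v) Given $|u|\le\sigma T$, let $S$ be the smallest scale that is at least $\max\{1,|u|/\sigma\}$. Then $S\le2(1+|u|)/\sigma$, and steps (ii)–(iv) give
$$|P^S(u)|+\varepsilon(S)\le Cv_N(|u|).$$
Since $\eta<1$, some point with modulus in $[S/2,S]$ satisfies $|\varphi_k|\ge\gamma_k(S)$. Hence $\gamma_k(S)\le h(S/2)\le h(|u|)$.

If $v_N(|u|)\le1$, then (4) yields
$$|\widehat\varphi_k(u)-\varphi_k(u)|\le C|e^{P^S(u)}|\,\varepsilon(S)h(|u|)+|e^{P^S(u)}-1|\,h(|u|)\le Ch(|u|)v_N(|u|).$$
Otherwise, use $|\widehat\varphi_k(u)-\varphi_k(u)|\le2h(|u|)$. ∎

## F Proofs of Theorem 6 and Corollary 7

By Fourier inversion, $\sup_x|\widehat f_k-f_k|\le(2\pi)^{-1}\int|\widehat\varphi_k-\varphi_k|$. On $\mathcal E_N$, use Theorem 5 for $|u|\le\sigma T_N$ and the bound $2h$ elsewhere. This gives $Cr_N$.

The loss is always bounded, $\Pr(\mathcal E_N^c)\le C/N$, and $r_N\ge cN^{-1/2}$. Both rate statements follow from Lemma 2. If $\omega_2+\omega_3\to0$, then $v_N\to0$ pointwise, and $r_N\to0$ by dominated convergence. This proves Theorem 6.

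For the corollary, take $T_N=(\sqrt N/\ln N)^{1/\beta}$ in the OS family and $T_N=\frac13(\ln N/(5b))^{1/\rho}$ in the SS family. In both cases, the tail integral and the first two terms of $v_N$ contribute $O(T_N^{1-\alpha})$. This settles type I.

For $\omega\le1/2$,
$$\int_0^\infty(1+u)^{-\alpha}\min\{1,\omega(1+u)^d\}\,du\le C\omega^{\tau_d},$$
with an extra factor $\ln(1/\omega)$ if $\alpha=d+1$. For types II and III, $\omega_2$ has order $T_N^{-2}\ln T_N$ (OS) or $T_N^{\rho-2}$ (SS). Under exponential tails, taking $m=\lceil\ln(1/g_k(T_N))\rceil$ gives $\omega_3\le C\omega_2$. With one moment of order $m$ in the OS family, $\omega_2+\omega_3\le CT_N^{\beta_k/m-2}$. Since $T_N^{1-\alpha}\le T_N^{-2\tau_d}$, substitution gives the stated rates. ∎

## G Proof of Theorem 8

We use the two-point method (Tsybakov, 2009, Chapter 2). If two members of $\mathcal P$ give densities $p,\widetilde p$ for $Y$ with $\chi^2:=\int(\widetilde p-p)^2/p\le1/N$, then $\mathcal R_N\ge c\sup_x|\widetilde f_k-f_k|$. The pairs below depend on a parameter $U\to\infty$.

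**(i) Base laws.** Let $p_*$ be the density of $A\xi$, where the $\xi_j$ are independent with density $e^{-2|x|}$. Select $L$ independent columns and restrict the other $\xi_j$ to $[-1,1]$. This shows that $p_*(x)\ge c\exp(-2\kappa\sum_l|x_l|)$ for some $\kappa>0$.

Put $a_*=\max_j|a_j|$, $y_0=3+\kappa\sqrt La_*$ and $y_1=y_0+1$. From now on $z=u+iy$ lies in the strip $|y|\le y_0$. With $\beta'=\beta/K$ and $b'=b/(2K)$, define
$$\zeta(z)=(1+z^2/y_1^2)^{-\beta'/2}\ \text{ (OS)},\qquad\zeta(z)=\exp\{b'y_1^\rho-b'(y_1^2+z^2)^{\rho/2}\}\ \text{ (SS, }\rho<2).$$
On the real line both are completely monotone functions of $u^2$, hence c.f.'s of normal variance mixtures. In the strip, $|\zeta(z)|$ is at most $C(1+|u|)^{-\beta'}$, respectively $Ce^{-b'|u|^\rho}$. The reverse inequalities hold on the real line, with $c$ in place of $C$.

Let $\nu$ be the equal mixture of a point mass at zero and the Laplace density $\frac12e^{-|x|}$. Its c.f. $\varphi_\nu$ takes values in $[1/2,1]$. Call $\zeta+\psi$ *admissible* if:

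- $\psi$ is analytic and uniformly $O((1+|u|)^{-\alpha})$ in the strip;
- $\psi(-u)=\overline{\psi(u)}$ and $\psi(0)=\psi'(0)=0$;
- $\int|\psi(u\pm2i)|\,du\to0$ as $U\to\infty$.

By a shift of contour, the inverse Fourier transform of $\psi$ is real and bounded by $o(1)e^{-2|x|}$. Likewise, the density with c.f. $\zeta$ is $O(e^{-2|x|})$, and its convolution with $\nu$ is at least $ce^{-|x|}$. So for large $U$, $\varphi_\nu(\zeta+\psi)$ is the c.f. of a zero-mean law with density between $ce^{-|x|}$ and $Ce^{-|x|}$. Such laws have exponential tails and satisfy the upper bound $h$.

**(ii) A bound on $\chi^2$.** Let $\varphi_j=\varphi_\nu\zeta_j$ and $\widetilde\varphi_j=\varphi_\nu\widetilde\zeta_j$, with $\zeta_j,\widetilde\zeta_j$ admissible. Let $\nu_A$ be the image of $\nu^{\otimes K}$ under $A$. Then $\widetilde p-p=\nu_A*r$, where $r$ has Fourier transform
$$\Psi(t)=\prod_j\widetilde\zeta_j(a_j^{\mathrm T}t)-\prod_j\zeta_j(a_j^{\mathrm T}t).$$
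Since $\nu*e^{-2|\cdot|}\le Cf_j$ for each $j$, we have $\nu_A*p_*\le Cp$. The Cauchy–Schwarz inequality gives $(\nu_A*r)^2\le(\nu_A*p_*)(\nu_A*(r^2/p_*))$. By Plancherel's theorem,
$$\chi^2\le C\int\frac{r^2}{p_*}\le C\sum_{v\in\{-\kappa,\kappa\}^L}\int|\Psi(t+iv)|^2dt.\tag{10}$$
The shifts are legitimate because $|a_j^{\mathrm T}v|<y_0$.

**(iii) Analytic cutoffs.** Let $W$ be the trapezoid equal to one on $[-2,2]$ and zero outside $[-3,3]$. Let $W_S$ be the convolution of $W(\cdot/S)$ with the standard normal density. It is entire and even. For $S\ge1$, Gaussian tail bounds give in the strip:

- $|W_S|\le C$ and $|W_S'|\le C/S$ everywhere;
- $|1-W_S|\le Ce^{-S^2/2}$ for $|u|\le S$;
- $|W_S|+|W_S'|\le Ce^{-u^2/32}$ for $|u|\ge4S$.

For large $S$, set
$$B_S(z)=S^{-\alpha-2}z^2\big(W_{2S}(z)-W_{S/4}(z)\big).$$
This function is nonnegative on the real line and at least $S^{-\alpha}/2$ on $[S,2S]$. In the strip it is $O(S^{-\alpha})$ everywhere, $O(e^{-S^2/32})$ for $|u|\le S/4$, and $O(e^{-u^2/40})$ for $|u|\ge8S$. Its integral in modulus along horizontal lines is thus $O(S^{1-\alpha})$.

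**(iv) Type I in (a).** Take $\widetilde\zeta_k=\zeta+B_U$, and let all the other $\zeta_j,\widetilde\zeta_j$ equal $\zeta$. These functions are admissible, and both collections lie in $\mathcal P$.

The columns other than $a_k$ span $\mathbb R^L$, so $\prod_{j\ne k}|\zeta(a_j^{\mathrm T}(t+iv))|\le Ce^{-c|t|^\rho}$. The remaining factor of $\Psi$ is bounded, and is $O(e^{-U^2/32})$ for $|t|\le U/(4a_*)$. Hence (10) gives $\chi^2\le Ce^{-cU^\rho}$. Also,
$$\widetilde f_k(0)-f_k(0)=\frac1{2\pi}\int\varphi_\nu B_U\ge cU^{1-\alpha}.$$
Take $U=C(\ln N)^{1/\rho}$.

**(v) Types II and III: construction.** Take a relation (1) with $d=2$ or $d=3$, respectively. Put
$$q(z)=(iz)^dW_U(z),\qquad\omega=c_1U^{-2}\ \text{ (OS)},\qquad\omega=c_1U^{\rho-2}\ \text{ (SS)}.$$
In the strip,
$$|\mathrm{Re}\,q(z)|\le C\min\{1+u^2,U^2\}.\tag{11}$$
For $d=2$, this bounds $|q|$ itself. For $d=3$, it bounds $|q'|$, and $q$ is purely imaginary on the real line. Choose $c_1$ so small that every $|\omega\lambda_j\mathrm{Re}\,q|$ is at most $1$ (OS), or at most $1+b'|u|^\rho/2$ (SS).

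If $\alpha<d+1$, let $S=c_2\omega^{-1/d}$, with $c_2\le1/10$ fixed below, and let $\zeta_k=\zeta+B_S$. Otherwise let $S=1$ and $\zeta_k=\zeta$. In both cases set $\zeta_j=\zeta$ for $j\ne k$, and
$$\widetilde\zeta_j=\zeta_je^{\omega\lambda_jq}\quad\text{for all }j.$$
Since $\omega S^2\le1$ and $\omega\to0$, (11) shows that $B_Se^{\omega q}$, when present, is $O(S^{-\alpha})$ for $|u|\le8S$ and $O(e^{-u^2/50})$ beyond. Hence
$$|\zeta_j(z)|+|\widetilde\zeta_j(z)|\le C\,\Gamma(u)+CS^{-\alpha}\mathbf 1\{|u|\le8S\},\tag{12}$$
where $\Gamma(u)=(1+|u|)^{-\beta'}$ (OS) or $\Gamma(u)=e^{-b'|u|^\rho/2}$ (SS).

By dominated convergence, $\zeta(e^{\omega\lambda_jq}-1)\to0$ in $L^1$ on the lines $y=\pm2$. So all the $\zeta_j,\widetilde\zeta_j$ are admissible. On the real line their moduli are at least $c(1+|u|)^{-\beta'}$, respectively $ce^{-2b'|u|^\rho}$. Both collections therefore lie in $\mathcal P$.

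**(vi) Types II and III: closeness.** By compactness, there is $c_*\in(0,a_*]$ such that, for every $t$, at least $s$ of the numbers $|a_j^{\mathrm T}t|$ are at least $c_*|t|$. We can choose $c_2$ so that $8S\le c_*U/a_*$ for large $U$, because $\omega^{-1/d}\le c_1^{-1/2}U$.

For $|t|\le U/a_*$, relation (1), which extends to complex arguments, gives
$$\sum_j\lambda_jq\big(a_j^{\mathrm T}(t+iv)\big)=O(U^3e^{-U^2/2}).$$
This region contributes $O(e^{-U^2/2})$ to (10).

For $|t|>U/a_*$, apply (12) to each of the two products in $\Psi$. Each has $s$ factors bounded by $C\Gamma(c_*|t|)$, and its other factors are bounded by $C(1+|a_j^{\mathrm T}t|)^{-\alpha}$. In the SS family this gives $\chi^2\le Ce^{-cU^\rho}$.

In the OS family, note that any $K-s+1$ columns span $\mathbb R^L$, by the definition of $s$. So the other $K-s$ factors include $L-1$ with independent columns. Split the shell $V<|t|\le2V$ according to which $s$ factors are selected, and use those $L-1$ linear forms as coordinates. Each integrates to a constant, and the last coordinate ranges over an interval of length $O(V)$. The shell thus contributes $O(V^{1-2s\beta'})$. Summing over dyadic shells gives $\chi^2\le CU^{1-2s\beta'}$.

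So $\chi^2\le1/N$ if $U=C(\ln N)^{1/\rho}$ (SS) or $U=CN^{1/(2s\beta'-1)}$ (OS).

**(vii) Types II and III: separation.** On $[S,2S]$, the function $\varphi_k$ is real and at least $cS^{-\alpha}$. Since $2S\le U$ and $\omega(2S)^d\le1/10$, we have on that interval
$$e^{\omega q(u)}-1=\omega(iu)^d(1+\vartheta(u)),\qquad|\vartheta(u)|\le1/2.$$
Fix a smooth $\phi\ge0$, not identically zero, supported in $[1,2]$. The Fourier transform of $\phi(\cdot/S)$ has $L^1$ norm independent of $S$. Therefore
$$\sup_x|\widetilde f_k-f_k|\ge c\Big|\int(\widetilde\varphi_k-\varphi_k)(u)\,\phi(u/S)\,du\Big|\ge c\,\omega S^{d+1-\alpha}\ge c\,\omega^{\tau_d}.$$
Substituting the values of $U$ completes (a) and (b).

**(viii) Part (c).** If $\rho\ge2$, take a relation of degree two. Compare normal factors of variances $b/K$ with normal factors of variances $(b/K)(1+\omega\lambda_j)$, for a small $\omega>0$. Both collections lie in $\mathcal P$ and give the same law of $Y$, but different $f_k$.

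In the second case, take a relation of degree three and put $n=m+2$. Replace $\nu$ by the law with mass $3/4$ at zero and the remaining mass spread with density proportional to $(1+|x|)^{-n}$. Again $\varphi_\nu\ge1/2$.

Let $\psi_j(u)=\zeta(u)(e^{\omega\lambda_j(iu)^3}-1)$. Its derivatives of orders $0,\dots,n$ are uniformly $O((1+|u|)^{2n-\beta'})$, which is integrable because $\beta'>2m+5$. They tend to zero pointwise as $\omega\to0$. Integration by parts then bounds the inverse Fourier transform of $\psi_j$ by $o(1)(1+|x|)^{-n}$. Convolution with $\nu$ preserves this bound.

The density with c.f. $\varphi_\nu\zeta$ lies between two positive multiples of $(1+|x|)^{-n}$. So for small $\omega$, the functions $\varphi_\nu\zeta e^{\omega\lambda_j(iu)^3}$ are c.f.'s of zero-mean laws with bounded $m$th moments. Their moduli do not depend on $\omega$, and the collection lies in $\mathcal P$. By (1), the law of $Y$ does not depend on $\omega$, whereas $f_k$ does. ∎
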